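\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\sffamily A Short Convergence Proof for\\ Inertial Three-Operator Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Cevher,
V\~u and Yurtsever for inertial forward-Douglas-Rachford splitting. The inertia
is controlled by bounding one scalar sum from both sides. All limits, weak and
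strong, are then identified from one inner-product inequality. The argument needs
fewer hypotheses than the original theorem. In particular, the inertial
parameters need not be monotone, so adaptive restart with capped inertia is
covered.
\end{abstract}

\section{Introduction}

This note concerns the following monotone inclusion.

\begin{problem}[Sum of three operators]\label{prob:1}
In a real Hilbert space $\HH$, we are given maximally monotone operators
$A,B\colon\HH\to2^{\HH}$ and a map $Q\colon\HH\to\HH$ that is cocoercive with
constant $\beta>0$:
\[
\scal{x-x'}{Qx-Qx'}\ge\beta\|Qx-Qx'\|^2\qquad\forall x,x'\in\HH .
\]
We seek an element of $\mathcal X^\star=\{x\in\HH\mid 0\in Ax+Bx+Qx\}$.

\noindent\textbf{Assumption.} At least one such element exists.
\end{problem}

Davis and Yin \cite{DY} solved Problem~\ref{prob:1} with a scheme that contains
both forward-backward splitting ($B=0$) and Douglas-Rachford splitting ($Q=0$).
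Its main application is the following.

\begin{problem}[Sum of three convex functions]\label{prob:2}
Minimize $f+g+h$ over $\RR^d$, where $f$ and $g$ are proper, convex and lower
semicontinuous, and $h$ is convex with an $L$-Lipschitz gradient, $L>0$.
\end{problem}

Inertia for monotone inclusions goes back to Alvarez and Attouch \cite{AA}.
Cevher, V\~u and Yurtsever \cite{CVY} added it to the Davis-Yin scheme and proved
convergence \cite[Theorem~1]{CVY}; a similar result was obtained concurrently in
\cite{CTY}. Both proofs import the averagedness of the Davis-Yin operator from
\cite{DY} and the inertial Krasnosel'ski\u{\i}-Mann theorem from \cite{BCH}. These
give convergence of an auxiliary sequence. The solution is approached by a
different sequence, the \emph{shadow} sequence, which requires further estimates
and a weak closedness theorem for sums of monotone operators.

Parts of this argument have since been shortened. The simplest route we know
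combines the treatment of inertia by Maul\'en, Fierro and Peypouquet \cite{MFP}
(see also \cite{CP}) with the direct analysis of the non-inertial scheme by
Arag\'on-Artacho and Torregrosa-Bel\'en \cite{AT}. We start from the same one-step
computations as these papers and simplify both of the arguments that follow them.

\begin{itemize}
\item \emph{Inertia.} The proofs in \cite{BCH,MFP} have three stages. An energy
of indefinite sign is shown to decrease, using the monotonicity of the inertial
parameters. It is then bounded below. Finally, a second recursion, due to
\cite{AA}, shows that the distances to fixed points converge. We replace the
three stages by the single two-sided bound \eqref{e:sandwich}, which needs
neither the energy nor monotone parameters.

\item \emph{Shadow sequence.} Resolvents are not weakly continuous, so the weak
limit of the shadow sequence has to be identified. For $Q=0$ this was first done
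by Svaiter \cite{S1}, whose streamlined proof \cite{S2} also quotes a weak
closedness theorem for sums. The proof in \cite{AT} builds an operator on $\HH^3$,
obtains its maximality from a sum theorem, and uses the closedness of its graph.
We use none of these tools. We apply the basic inequality \eqref{e:key} to two
iterates and let the two indices tend to infinity in turn.
\end{itemize}

The only theorem on monotone operators that the proof requires is Minty's, which
is needed to define the algorithm in the first place.

Section~\ref{s:prelim} fixes the notation and proves three lemmas.
Section~\ref{s:main} states the algorithm and the theorem, and completes the
proof. Sections~\ref{s:convex} and~\ref{s:restart} record the consequences for
Problem~\ref{prob:2} and for restarting.

\section{Notation \& Preliminaries}\label{s:prelim}

General background can be found in \cite{BC}. Below, $M\colon\HH\to2^\HH$ is
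maximally monotone, $\zer$ denotes the set of zeros of an operator, and
$s^+=\max\{s,0\}$.

\textbf{Convergence.}
We write $\to$ for strong and $\weakly$ for weak convergence. Weakly convergent
sequences are bounded, and bounded sequences have weakly convergent subsequences.
If $a_n\weakly a$ and $b_n\to b$, then $\scal{a_n}{b_n}\to\scal ab$.

\textbf{Opial's argument} \cite{O}\textbf{.}
Let $F\subset\HH$ be nonempty. If $\|z_n-p\|$ converges for each $p\in F$, and all
weak sequential cluster points of $(z_n)$ lie in $F$, then $(z_n)$ converges weakly
to a point of $F$. Indeed, $(z_n)$ is bounded. If $p,p'$ are cluster points, then
$\|z_n-p'\|^2-\|z_n-p\|^2$ converges, hence so does $\scal{z_n}{p-p'}$. Thus
$\scal{p}{p-p'}=\scal{p'}{p-p'}$, and $p=p'$.

\textbf{Resolvent.}
For $\gamma>0$, the map $J_{\gamma M}=(\Id+\gamma M)^{-1}$ is single-valued,
nonexpansive and defined on all of $\HH$ (Minty \cite{M}). By definition,
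$x=J_{\gamma M}w$ if and only if $w-x\in\gamma Mx$.

\textbf{Uniform monotonicity.}
We call $M$ uniformly monotone at $x$ if
\[
\scal{x'-x}{u'-u}\ge\phi(\|x'-x\|)\qquad
\text{for all }x'\in\HH,\ u'\in Mx',\ u\in Mx,
\]
where the modulus $\phi\colon[0,+\infty[\,\to[0,+\infty]$ is nondecreasing and
vanishes only at $0$. Omitting the word ``nondecreasing'' gives the same notion;
see Remark~\ref{r:modulus}.

\textbf{Demiregularity.}
We call $Q$ demiregular at $x$ if $x_n\weakly x$ and $Qx_n\to Qx$ together imply
$x_n\to x$.

\textbf{Residual.}
Fix $\gamma\in\,]0,4\beta[$ and put $\alpha=2\beta/(4\beta-\gamma)$. To each
$w\in\HH$ we attach the points
\begin{equation}\label{e:points}
\begin{aligned}
x&=J_{\gamma B}w, & u&=w-x\in\gamma Bx,\\
y&=J_{\gamma A}(2x-w-\gamma Qx),\qquad & v&=2x-w-\gamma Qx-y\in\gamma Ay,
\end{aligned}
\end{equation}
and the residual
\begin{equation}\label{e:S}
Sw=x-y=u+v+\gamma Qx .
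\end{equation}
The points attached to $w'$ or $w_n$ carry the same prime or index.

\medskip
The first lemma is the computation of Davis and Yin \cite{DY}, in the
inner-product form of \cite[Lemmas~3.1 and~3.2]{AT}. We keep the nonnegative
remainder terms, since each will be used.

\begin{lemma}\label{l:key}
We have $\mathcal X^\star=J_{\gamma B}(\zer S)$. Moreover, for $w,w'\in\HH$,
$r=Sw-Sw'$ and $q=Qx-Qx'$,
\begin{equation}\label{e:key}
\scal{w-w'}{r}\ge\frac{\|r\|^2}{2\alpha}+\scal{x-x'}{u-u'}+\scal{y-y'}{v-v'}
+\gamma\beta\Big\|q-\frac{r}{2\beta}\Big\|^2,
\end{equation}
and the four terms on the right are nonnegative.
\end{lemma}

\begin{proof}
If $Sw=0$, then $y=x$ and $u+v+\gamma Qx=0$, so $x\in\mathcal X^\star$. Conversely,
given $x\in\mathcal X^\star$, choose $u\in\gamma Bx$ and $v\in\gamma Ax$ with
$u+v+\gamma Qx=0$. Then $w=x+u$ satisfies $J_{\gamma B}w=x$ and
$y=J_{\gamma A}(x+v)=x$, so $Sw=0$.

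Write $\Delta x=x-x'$, and similarly for the other points. By \eqref{e:points}
and \eqref{e:S}, $\Delta w=r+\Delta u+\Delta y$ and
$r=\Delta x-\Delta y=\Delta u+\Delta v+\gamma q$. Hence
\begin{align*}
\scal{\Delta w}{r}
&=\|r\|^2+\scal{\Delta u}{\Delta x-\Delta y}
  +\scal{\Delta y}{\Delta u+\Delta v+\gamma q}\\
&=\|r\|^2+\scal{\Delta x}{\Delta u}+\scal{\Delta y}{\Delta v}
  +\gamma\scal{\Delta x-r}{q}.
\end{align*}
Cocoercivity gives
\[
\scal{\Delta x-r}{q}\ge\beta\|q\|^2-\scal rq
=\beta\Big\|q-\frac r{2\beta}\Big\|^2-\frac{\|r\|^2}{4\beta}.
\]
Since $1-\gamma/(4\beta)=1/(2\alpha)$, this proves \eqref{e:key}. Its two middle
terms are nonnegative because $B$ and $A$ are monotone.
\end{proof}

The second lemma identifies all the limits. Pairing two terms of one sequence in
a monotone graph is a classical device of Brezis, Crandall and Pazy \cite{BCP}.
Vanishing monotonicity products were used for the Douglas-Rachford shadow
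sequence by Bauschke and Moursi \cite{BM}.

\begin{lemma}\label{l:limit}
Suppose that $w_n\weakly w$ and $Sw_n\to0$. Then $Sw=0$ and
$x_n\weakly x=J_{\gamma B}w$. If $Q$ is demiregular at $x$, or if $A$ or $B$ is
uniformly monotone at $x$, then $x_n\to x$.
\end{lemma}

\begin{proof}
Apply \eqref{e:key} to $(w_n,w)$. The left side $\scal{w_n-w}{Sw_n-Sw}$ tends to
$0$, hence so does each term on the right. The first term gives $Sw=0$, that is,
$y=x$. The other three give
\begin{equation}\label{e:three}
\scal{x_n-x}{u_n-u}\to0,\qquad\scal{y_n-x}{v_n-v}\to0,\qquad Qx_n\to Qx .
\end{equation}

Put $a_n=x_n-x$ and $b_n=u_n-u$. Then $\scal{a_n}{b_n}\ge0$ and
$a_n+b_n=w_n-w\weakly0$. Also $\|a_n\|\le\|w_n-w\|$, so $(a_n)$ is bounded. Now
apply \eqref{e:key} to $(w_n,w_m)$ and keep only the second term:
\[
\scal{w_n-w_m}{Sw_n-Sw_m}\ge\scal{a_n-a_m}{b_n-b_m}
\ge-\scal{a_n}{b_m}-\scal{a_m}{b_n}.
\]
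Take any subsequence along which $a_n\weakly a$, and therefore $b_n\weakly-a$.
Letting first $m\to\infty$ and then $n\to\infty$ along it, we get $0\ge2\|a\|^2$.
Thus $0$ is the only weak cluster point of $(a_n)$, and $x_n\weakly x$.

Strong convergence can now be read off from \eqref{e:three}. If $B$ is uniformly
monotone at $x$, the first limit gives $\phi(\|x_n-x\|)\to0$, so $x_n\to x$. If $A$
is, the second gives $y_n\to x$ in the same way, so $x_n=y_n+Sw_n\to x$. If $Q$ is
demiregular at $x$, the third gives $x_n\to x$.
\end{proof}

The third lemma handles the inertia. Its recursion \eqref{e:rec} is a variant of
\cite[Lemma~2]{MFP}, and taking positive parts is an idea from \cite{AA}. There it
is applied to the increments of the squared distance, after the steps are known
to be square summable. We add a multiple of the squared step to the increment
\emph{before} taking the positive part. The same summation then proves square
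summability as well.

\begin{lemma}\label{l:inertia}
Let $0\le\tau_n\le\tau<1$ and $\nu(1-\tau)^2>\tau(1+\tau)$. Let $(z_n)_{n\ge0}$ be
a sequence in $\HH$ with $z_0=z_1$, and put $w_n=z_n+\tau_n(z_n-z_{n-1})$. If
$p\in\HH$ satisfies
\begin{equation}\label{e:fejer}
\|z_{n+1}-p\|^2+\nu\|z_{n+1}-w_n\|^2\le\|w_n-p\|^2\qquad\forall n\ge1,
\end{equation}
then $\sum_n\|z_{n+1}-z_n\|^2<+\infty$ and $\|z_n-p\|$ converges.
\end{lemma}

\begin{proof}
Set
\[
h_n=\|z_n-p\|^2,\qquad d_n=\|z_n-z_{n-1}\|^2,\qquad
s_n=h_n-h_{n-1}+\nu(1-\tau)d_n .
\]
Expanding the right side of \eqref{e:fejer} gives
\[
h_{n+1}-h_n\le\tau_n(h_n-h_{n-1})+\tau_n(1+\tau_n)d_n-\nu\|z_{n+1}-w_n\|^2 .
\]
Since $z_{n+1}-z_n=\tau_n(z_n-z_{n-1})+(1-\tau_n)\frac{z_{n+1}-w_n}{1-\tau_n}$,
the convexity of $\|\cdot\|^2$ and $\tau_n\le\tau$ give
\[
d_{n+1}\le\tau_nd_n+\frac{\|z_{n+1}-w_n\|^2}{1-\tau}.
\]
Adding $\nu(1-\tau)$ times this inequality to the previous one, we obtain
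\begin{equation}\label{e:rec}
s_{n+1}\le\tau_ns_n+\tau_n(1+\tau_n)d_n,
\qquad\text{hence}\qquad
s_{n+1}^+\le\tau s_n^++\tau(1+\tau)d_n .
\end{equation}
Let $P_N=\sum_{n=1}^Ns_n^+$ and $D_N=\sum_{n=1}^Nd_n$. As $s_1=0$, summing
\eqref{e:rec} gives $P_N\le\tau P_N+\tau(1+\tau)D_N$. On the other hand,
$P_N\ge\sum_{n=1}^Ns_n=h_N-h_0+\nu(1-\tau)D_N$. Therefore
\begin{equation}\label{e:sandwich}
\nu(1-\tau)D_N-h_0\;\le\;P_N\;\le\;\frac{\tau(1+\tau)}{1-\tau}\,D_N .
\end{equation}
By hypothesis, the coefficient of $D_N$ is strictly larger on the left. So the
nondecreasing sequences $(D_N)$ and $(P_N)$ are bounded, and they converge. Finally,
$h_N-h_{N-1}\le s_N^+$, so $(h_N-P_N)$ is nonincreasing. It is bounded below, and
hence $(h_N)$ converges.
\end{proof}

\section{Algorithm \& Convergence}\label{s:main}

Algorithm~\ref{alg} is the inertial forward-Douglas-Rachford method (IFDR) of
\cite{CVY}, where $z_n$ is denoted by $\overline x_n$. We also allow $\tau_n=0$.

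\begin{algorithm}[H]
\caption{IFDR \cite{CVY}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $z_0=z_1\in\HH$, a step size $\gamma>0$, inertial
parameters $\tau_n\ge0$, relaxation parameters $\lambda_n>0$.
\FOR{$n=1,2,\ldots$}
\STATE $w_n=z_n+\tau_n(z_n-z_{n-1})$
\STATE $x_n=J_{\gamma B}w_n$
\STATE $y_n=J_{\gamma A}(2x_n-w_n-\gamma Qx_n)$
\STATE $z_{n+1}=w_n+\lambda_n(y_n-x_n)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
Apply Algorithm~\ref{alg} to Problem~\ref{prob:1}, and put
$\alpha=2\beta/(4\beta-\gamma)$. Assume that
\begin{equation}\label{e:cond}
0<\gamma<4\beta,\qquad0\le\tau_n\le\tau<1,\qquad
0<\inf_n\lambda_n\le\sup_n\lambda_n<\frac{(1-\tau)^2}{\alpha(1-\tau+2\tau^2)} .
\end{equation}
Then, for some $w\in\HH$:
\begin{enumerate}
\item $\sum_n\|z_{n+1}-z_n\|^2<+\infty$;
\item $z_n\weakly w$;
\item $x_n\weakly x^\star=J_{\gamma B}w$, and $x^\star\in\mathcal X^\star$;
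\item $x_n\to x^\star$ if $Q$ is demiregular at $x^\star$, or if $A$ or $B$ is
uniformly monotone at $x^\star$.
\end{enumerate}
Condition \eqref{e:cond} holds, in particular, under the hypotheses of
{\rm\cite[Theorem~1]{CVY}}. These ask for $\tau,\epsilon,\kappa\in\,]0,1[$,
$\sigma>0$ and $\delta>\frac{\tau^2(1+\tau)+\tau\sigma}{1-\tau^2}$ such that, for
all $n$,
\begin{equation}\label{e:old}
0<\gamma<2\beta\kappa,\qquad\tau_n\le\tau_{n+1}\le\tau,\qquad
\epsilon<\lambda_n\le
\frac{\delta-\tau(\tau+\tau^2+\tau\delta+\sigma)}
     {\alpha\delta(1+\tau+\tau^2+\tau\delta+\sigma)} .
\end{equation}
\end{theorem}

\begin{remark}
Assertions 1--4 are those of \cite[Theorem~1]{CVY}. The last one is printed there
with the words ``almost surely''. The algorithm is deterministic, and the proof
given there shows that strong convergence is meant.
\end{remark}

\begin{remark}
Without inertia, the range $\gamma<4\beta$ is known from \cite{DP,AT}. The upper
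bound on $\alpha\lambda_n$ in \eqref{e:cond} appears in \cite[Eq.~(18)]{MFP} for
nondecreasing $(\tau_n)$ and convergent $(\lambda_n)$. Attouch and Cabot \cite{AC}
treat general inertial sequences for the proximal method, under conditions that
link the parameters of different iterations. Condition \eqref{e:cond} imposes no
such link.
\end{remark}

\subsection{Proof of Theorem~\ref{t:main}}

Put $\bar\lambda=\sup_n\lambda_n$ and $\nu=1/(\alpha\bar\lambda)-1$. Since
$1-\tau+2\tau^2=(1-\tau)^2+\tau(1+\tau)$, the last inequality in \eqref{e:cond} is
equivalent to
\begin{equation}\label{e:nu}
\nu(1-\tau)^2>\tau(1+\tau).
\end{equation}

\emph{Assertion 1.} By Lemma~\ref{l:key}, $\zer S$ is nonempty, and every
$p\in\zer S$ satisfies $2\scal{w_n-p}{Sw_n}\ge\|Sw_n\|^2/\alpha$. As
$z_{n+1}=w_n-\lambda_nSw_n$, it follows that
\[
\|z_{n+1}-p\|^2
\le\|w_n-p\|^2-\Big(\frac1{\alpha\lambda_n}-1\Big)\|\lambda_nSw_n\|^2
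\le\|w_n-p\|^2-\nu\|z_{n+1}-w_n\|^2 .
\]
Lemma~\ref{l:inertia} gives assertion~1, and shows that $\|z_n-p\|$ converges for
every $p\in\zer S$.

\emph{Assertion 2.} By assertion~1, $w_n-z_n\to0$ and
$Sw_n=(w_n-z_{n+1})/\lambda_n\to0$. Applied to subsequences, Lemma~\ref{l:limit}
shows that every weak sequential cluster point of $(z_n)$ lies in $\zer S$. By
Opial's argument, $z_n\weakly w$ for some $w\in\zer S$.

\emph{Assertions 3 and 4.} We now have $w_n\weakly w$ and $Sw_n\to0$, so
Lemma~\ref{l:limit} applies to the whole sequence. The point $J_{\gamma B}w$ lies
in $\mathcal X^\star$ by Lemma~\ref{l:key}.

\emph{Condition \eqref{e:old} implies \eqref{e:cond}.} Only \eqref{e:nu} needs to
be checked. With $c=\tau+\tau^2+\tau\delta+\sigma$ and $\theta=\tau c/\delta$,
condition \eqref{e:old} gives $0<\alpha\bar\lambda\le(1-\theta)/(1+c)$. Hence
$0<\theta<1$ and $\nu\ge c/(1-\theta)$. From $\theta+\tau^2/\theta\ge2\tau$ we get
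$(1-\tau)^2\ge(1-\theta)(1-\tau^2/\theta)$, and so
\[
\nu(1-\tau)^2\ge c\,(1-\tau^2/\theta)=c-\tau\delta=\tau(1+\tau)+\sigma .
\]
This gives \eqref{e:nu} and completes the proof. \qed

\begin{remark}\label{r:modulus}
In \cite{CVY}, the modulus of uniform monotonicity is increasing in the proof, but
the definition does not require this. The two readings agree for a maximally
monotone $M$, so Theorem~\ref{t:main} covers both.

To see this, let $\phi$ be a modulus at $x$ that is not necessarily
nondecreasing. Take $u\in Mx$ and translate the graph so that $x=u=0$. For
$u'\in Mx'$, the map $R=2J_M-\Id$ sends $p=x'+u'$ to $x'-u'$. Thus $R0=0$, $R$ is
nonexpansive by monotonicity, and $\|p\|^2-\|Rp\|^2=4\scal{x'}{u'}$. Given
$\rho\in[0,\|x'\|]$, continuity provides $t\in[0,1]$ with $\|J_M(tp)\|=\rho$.
Nonexpansiveness gives $0\le\|tp\|-\|R(tp)\|\le\|p\|-\|Rp\|$, and therefore
\[
4\phi(\rho)\le\|tp\|^2-\|R(tp)\|^2\le2\|p\|\,(\|p\|-\|Rp\|)\le8\scal{x'}{u'} .
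\]
Hence $s\mapsto\frac12\sup_{[0,s]}\phi$ is a nondecreasing modulus at $x$.
\end{remark}

\section{Application to Convex Optimization}\label{s:convex}

For Problem~\ref{prob:2}, take $A=\partial f$, $B=\partial g$ and $Q=\nabla h$. The
first two operators are maximally monotone, with $J_{\gamma A}=\prox_{\gamma f}$
and $J_{\gamma B}=\prox_{\gamma g}$. The third is $1/L$-cocoercive by the
Baillon-Haddad theorem \cite{BC}.

\begin{theorem}\label{t:convex}
Assume that $\partial f+\partial g+\nabla h$ has a zero and that \eqref{e:cond}
holds with $\beta=1/L$. Then $\sum_n\|z_{n+1}-z_n\|^2<+\infty$, the sequence
$(z_n)$ has a limit $w$, and $(x_n)$ converges to $\prox_{\gamma g}w$, which
minimizes $f+g+h$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t:main}. Weak and strong convergence coincide in $\RR^d$, and
$\partial f+\partial g+\nabla h\subset\partial(f+g+h)$.
\end{proof}

\section{Adaptive Restart}\label{s:restart}

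The restart heuristic of \cite[Section~5]{CVY} takes $\tau_n=(n-t)/(n+3-t)$, where
$t$ is the time of the last restart. When a descent test fails, it recomputes the
step with $\tau_n=0$. The resulting parameters are in general not monotone, so they
fall outside \eqref{e:old} even if they are capped.

Theorem~\ref{t:main} does apply to the capped rule
\[
\tau_n=\min\Big\{\tau,\ \frac{n-t}{n+3-t}\Big\},
\]
whatever the restart test, because the accepted steps form a run of
Algorithm~\ref{alg} with $\tau_n\in[0,\tau]$. For example, with $\gamma=1/L$ and
$\lambda_n\equiv1$, condition \eqref{e:cond} allows any cap $\tau<\sqrt5-2$. We
make no claim about the uncapped heuristic.

\begin{thebibliography}{99}

\bibitem{DY} D.~Davis and W.~Yin, ``A three-operator splitting scheme and its
optimization applications,'' \emph{Set-Valued Var. Anal.}, vol.~25, pp.~829--858,
2017.

\bibitem{AA} F.~Alvarez and H.~Attouch, ``An inertial proximal method for maximal
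monotone operators via discretization of a nonlinear oscillator with damping,''
\emph{Set-Valued Anal.}, vol.~9, pp.~3--11, 2001.

\bibitem{CVY} V.~Cevher, B.~C.~V\~u, and A.~Yurtsever, ``Inertial three-operator
splitting method and applications,'' arXiv:1904.12980, 2019.

\bibitem{CTY} F.~Cui, Y.~Tang, and Y.~Yang, ``An inertial three-operator splitting
algorithm with applications to image inpainting,'' arXiv:1904.11684, 2019.

\bibitem{BCH} R.~I.~Bo\c{t}, E.~R.~Csetnek, and C.~Hendrich, ``Inertial
Douglas-Rachford splitting for monotone inclusion problems,'' \emph{Appl. Math.
Comput.}, vol.~256, pp.~472--487, 2015.

\bibitem{MFP} J.~J.~Maul\'en, I.~Fierro, and J.~Peypouquet, ``Inertial
Krasnoselskii-Mann iterations,'' arXiv:2210.03791, version of August 2023.

\bibitem{CP} D.~Cortild and J.~Peypouquet, ``Krasnoselskii-Mann iterations:
inertia, perturbations and approximation,'' arXiv:2401.16870, 2024.

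\bibitem{AT} F.~J.~Arag\'on-Artacho and D.~Torregrosa-Bel\'en, ``A direct proof of
convergence of Davis-Yin splitting algorithm allowing larger stepsizes,''
arXiv:2108.01318, version of January 2022.

\bibitem{S1} B.~F.~Svaiter, ``On weak convergence of the Douglas-Rachford
method,'' \emph{SIAM J. Control Optim.}, vol.~49, pp.~280--287, 2011.

\bibitem{S2} B.~F.~Svaiter, ``A simplified proof of weak convergence in
Douglas-Rachford method to a solution of the underlying inclusion problem,''
arXiv:1809.00967, 2018.

\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\bibitem{O} Z.~Opial, ``Weak convergence of the sequence of successive
approximations for nonexpansive mappings,'' \emph{Bull. Amer. Math. Soc.},
vol.~73, pp.~591--597, 1967.

\bibitem{M} G.~J.~Minty, ``Monotone (nonlinear) operators in Hilbert space,''
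\emph{Duke Math. J.}, vol.~29, pp.~341--346, 1962.

\bibitem{BCP} H.~Brezis, M.~G.~Crandall, and A.~Pazy, ``Perturbations of nonlinear
maximal monotone sets in Banach space,'' \emph{Comm. Pure Appl. Math.}, vol.~23,
pp.~123--144, 1970.

\bibitem{BM} H.~H.~Bauschke and W.~M.~Moursi, ``On the Douglas-Rachford
algorithm,'' arXiv:1604.04603, 2016.

\bibitem{DP} M.~N.~Dao and H.~M.~Phan, ``An adaptive splitting algorithm for the
sum of two generalized monotone operators and one cocoercive operator,''
\emph{Fixed Point Theory Algorithms Sci. Eng.}, 2021.

\bibitem{AC} H.~Attouch and A.~Cabot, ``Convergence of a relaxed inertial proximal
algorithm for maximally monotone operators,'' \emph{Math. Program.}, vol.~184,
pp.~243--287, 2020.

\end{thebibliography}

\end{document}
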